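# Demonstrations Without Coverage: An Optimal Cross-Entropy Law for ICL

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is used on prompts whose distribution differs from that of pretraining. We determine the optimal cross-entropy of ICL when this shift is arbitrary, with no assumption on the architecture.

For a task family of combinatorial dimension $d$, we construct one predictor whose total excess cross-entropy over $N$ demonstrations is $O(d\log N)$ for every task and every input distribution. This order is optimal. To our knowledge, the best previous general bound was $O(d\log^2N)$, already for binary tasks of VC dimension $d$. The proof counts the ways in which the labels in a prompt could be changed independently. It also gives stochastic sequential covers of size $N^{O(d)}$ for all VC classes, in place of the known $e^{O(d\log^2N)}$.

On a finite input space, the bound is attained by the cross-entropy minimizer of a suitable finite latent-task pretraining distribution. Applied step by step to Chain-of-Thought (CoT) demonstrations, this model solves unseen $K$-step compositions at total cost $O(Kd\log N)$. Finally, we show that the logarithmic law survives incorrect and inconsistent instructions.

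## 1 Introduction

In ICL, a language model reads input-output demonstrations of a task and then answers a new query (Brown et al., 2020). Tong, Zeng and Zhang (2026) ask for a theory of this ability under mild assumptions. Such a theory should explain generalization to unseen prompts, the composition of subtasks by CoT, and the interaction between templates and the number of demonstrations. Existing answers have one of two limitations.

First, many guarantees weaken as the test prompt moves away from pretraining. The bound of Tong et al. contains a factor $\kappa^{L^2}$, where $\kappa$ measures the shift and $L$ is a Lipschitz constant. Their CoT bound pays an exponential factor at each step. Their template bounds require finitely many identifiable tasks.

Second, the general guarantees that hold for all input distributions lose a logarithm. If the input distribution is known, a family of VC dimension $d$ costs $O(d\log N)$ nats over $N$ demonstrations. If it is unknown, the best general bounds we know of are $O(d\log^2N)$ (Bilodeau et al., 2023; Wu et al., 2023). This loss cannot be removed one position at a time, because the worst-case cross-entropy at position $t$ can be of order $(\log t)/t$ (Proposition 5.3).

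We show that no single test distribution can be this hard at all positions.

**Our Contributions.**

- **An Optimal Bound With No Shift Term.** One predictor has total excess cross-entropy at most $8D(1+\ln N)$ on every task and input distribution. Here $D$ is a complexity measure that equals $d\ln2$ for binary tasks of VC dimension or pseudo-dimension $d$. A suitable pretraining distribution attains the bound.
- **Composition by CoT at Additive Cost.** A model pretrained only on single steps can be run along any $K$-step chain. Its losses add, whatever distribution the earlier steps induce on the later ones.
- **Robustness to Templates and Wrong Labels.** One pretrained model benefits from correct instructions and retains the logarithmic bound under incorrect ones, even when they vary across demonstrations. For binary tasks, we also obtain $O(d\log N)$ regret against arbitrary labels.
- **Matching Lower Bounds.** The product $D\log N$ is necessary. For deterministic task families, the only possible rates are $O(1)$, $\Theta(\log N)$ and $\Theta(N)$.

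These results are information-theoretic. They describe ideal predictors and make no claim about efficient training.

## 2 A Shift-Free Bound on the Cross-Entropy of ICL

### 2.1 Background

Let $\mathcal X$ be an input space and $\mathcal Y$ a finite output space, such as a set of token strings of bounded length. A *task* $f$ is a conditional distribution $P_f(\cdot\mid x)$ on $\mathcal Y$. We fix a nonempty family $\mathcal F$ of tasks.

A *test distribution* is a pair $\theta=(\mu,f)$, where $f\in\mathcal F$ and $\mu$ is any distribution on $\mathcal X$. Demonstrations are i.i.d., with $x_t\sim\mu$ and $y_t\sim P_f(\cdot\mid x_t)$. The prompt at position $t$ is
$$z_t=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t).$$
A *predictor* $q$ maps each prompt to a distribution on $\mathcal Y$. Its *ICL loss* is its excess cross-entropy,
$$\ell_t(q,\theta)=\mathbb E\,\mathrm{KL}\big(P_f(\cdot\mid x_t)\,\|\,q(\cdot\mid z_t)\big),\qquad L_N(q,\theta)=\sum_{t=1}^N\ell_t(q,\theta).$$
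We write $H_N=\sum_{t\le N}1/t\le1+\ln N$.

**Pretraining.** We use the latent-task model of Tong et al. A document is generated by drawing $\theta$ from a prior $\pi$ and then drawing demonstrations from $\theta$. The minimizer of the population cross-entropy is the Bayes predictor
$$q_\pi(y\mid z_t)=\mathbb E_\pi\big[P_f(y\mid x_t)\,\big|\,z_t\big].$$

**Complexity.** For a class $G$ of $\mathcal Y$-valued functions and a list $\xi=(\xi_1,\dots,\xi_m)$ of inputs, let $G_\xi=\{(g(\xi_1),\dots,g(\xi_m)):g\in G\}$ be its set of *patterns*.

**Definition 2.1.** Let
$$D(G)=\sup\big\{\ln|G_\xi| : \xi\text{ has length }m\ge0\text{ and }|G_\xi|\ge2^m\big\}.$$
A *sampler* for $\mathcal F$ consists of a noise distribution $\nu$ and functions $g_f$ such that $g_f(x,u)\sim P_f(\cdot\mid x)$ when $u\sim\nu$. We fix any sampler and write $D=D(\mathcal F)=D(\{g_f:f\in\mathcal F\})$. For deterministic tasks we use no noise.

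Three examples show the size of $D$.

1. Deterministic binary tasks of VC dimension $d$ have $D=d\ln2$.
2. Suppose $\mathcal Y=\{0,1\}$ and the functions $P_f(1\mid\cdot)$ have pseudo-dimension $d$. The sampler $\mathbf 1[u<P_f(1\mid x)]$, with $u$ uniform on $[0,1]$, gives $D\le d\ln2$. This covers logistic regression in $\mathbb R^d$ with unbounded weights and inputs.
3. ReLU networks with $W$ weights, $L$ layers and a sigmoid output have $D=O(WL\log W)$, by the pseudo-dimension bound of Bartlett et al. (2019).

We assume throughout that the functions $g_f$ and the sets $\{\xi:v\in G_\xi\}$ are measurable.

### 2.2 Logarithmic Generalization Bound

**Theorem 2.2 (ICL Generalization Bound).** For every task family $\mathcal F$ there is a predictor $q$ such that, for every test distribution $\theta$ and every $N$,
$$L_N(q,\theta)\le8DH_N.$$
For deterministic tasks, $8$ can be replaced by $4$. Both bounds remain true if the inputs are only exchangeable, for example an arbitrarily selected pool presented in random order.

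*Proof Sketch.* Consider deterministic binary tasks first.

1. *Step 1: Count the free sets.* Call a set of demonstrations *free* if every relabeling of it, with all other labels kept, is consistent with some task. A free set has at most $d$ elements. Let $\Phi_t$ be the logarithm of the number of free sets after $t$ demonstrations.
2. *Step 2: Let the free sets vote.* Given a query, choose a uniformly random free set. Then choose a random label under which that set stays free.
3. *Step 3: Charge the loss to the potential.* If the true label receives few votes, most free sets are destroyed. A new free set appears only when an old one survives under both labels, and the new set contains the query. This gives
$$-\ln q(y_t\mid z_t)\le\Phi_{t-1}-\Phi_t+(4\ln2)\,\Pr[\text{a random free set contains }t].$$
4. *Step 4: Sum over positions.* The potential telescopes. By exchangeability, the last probability has expectation at most $d/t$.

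For larger output spaces, we replace free sets by integer vectors that count alternative labels. For stochastic tasks, we run the deterministic predictor on an auxiliary sample. Appendix C gives the full proof. ∎

The next result shows that ideal pretraining achieves this bound.

**Theorem 2.3 (Pretraining Attains the Bound).**

(a) Every prior $\pi$ satisfies $\mathbb E_{\theta\sim\pi}L_N(q_\pi,\theta)\le8DH_N$.

(b) If $\mathcal X$ is finite, then for every $N$ and $\varepsilon>0$ there is a finitely supported prior $\pi$ such that
$$\sup_\theta L_N(q_\pi,\theta)\le8DH_N+\varepsilon.$$

The supremum in (b) includes test distributions outside the support of $\pi$. The bound does not depend on $|\mathcal X|$, on a Lipschitz constant, or on a distance to the pretraining data.

An example shows how the potential works. Suppose each task labels at most one input positive. After $t$ distinct negative demonstrations there are $t+1$ free sets, and the predictor gives a new input probability $1/(2t+2)$ of being positive. A positive label then costs about $\ln t$. It also reduces the number of free sets to two, so it spends the potential accumulated earlier. In a richer family such surprises can recur, but the potential must be rebuilt between them.

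**Remark 2.4.** Give position $t\le N$ the weight $1/(tH_N)$. By Markov's inequality, the positions with $\ell_t>8D/(\gamma t)$ have total weight at most $\gamma$. Thus, for every test distribution, the learning curve is $O(D/t)$ at most context lengths on a logarithmic scale.

## 3 CoT in ICL: Composition at Additive Cost

### 3.1 Problem Setup

A $K$-step task is given by subtasks $f_1,\dots,f_K\in\mathcal F$. On input $x$, it produces a trace through
$$v^{(k)}=\phi_k\big(x,y^{(1)},\dots,y^{(k-1)}\big)\in\mathcal X,\qquad y^{(k)}\sim P_{f_k}(\cdot\mid v^{(k)}).$$
The maps $\phi_k$ are known and specify what each step reads. The subtasks and the distribution of $x$ are unknown. CoT demonstrations are i.i.d. inputs together with their traces.

Given a one-step predictor $q$, the *stepwise predictor* generates a trace as follows. At step $k$, it prompts $q$ with the pairs $(v^{(k)},y^{(k)})$ from the earlier demonstrations. The query is computed by $\phi_k$ from the steps that the predictor has itself generated.

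### 3.2 ICL Generalization Bound with CoT

**Theorem 3.1.** Let $q$ satisfy $\sup_\theta L_N(q,\theta)\le B$. For every $K$-step task and every input distribution,
$$\sum_{t=1}^N\mathbb E\,\mathrm{KL}(P_t\,\|\,Q_t)\le KB.$$
Here $P_t$ is the true law of the trace given $x_t$, and $Q_t$ is the law generated by the stepwise predictor from $t-1$ demonstrations. The same bound holds for the laws of the final answer.

Theorem 2.3(b) supplies such a $q$, with $B=8DH_N+\varepsilon$, from pretraining on single steps. No composition appears in its pretraining distribution.

The input distribution at step $k$ is created by the unknown earlier subtasks, so it cannot be anticipated during pretraining. This is why composition needs a guarantee for all input distributions. For full traces, the order $KD\log N$ is optimal (Theorem 5.1). The proof of Theorem 3.1 is in Appendix E.

## 4 Demonstration Count and Prompt Templates

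### 4.1 Problem Setup

Let $\mathcal I$ be a finite set of instructions. Instruction $i$ describes a nonempty subfamily $\mathcal F_i\subseteq\mathcal F$, and it is *correct* for $f$ if $f\in\mathcal F_i$. Using the same sampler for all subfamilies, set
$$D(i,f)=\begin{cases}D(\mathcal F_i)&\text{if }f\in\mathcal F_i,\\ D(\mathcal F)&\text{otherwise.}\end{cases}$$

A *template* is a distribution $\rho$ on $\mathcal I$. Each input carries an instruction drawn from $\rho$, independently of everything else. A point mass represents one shared instruction. This covers the six prompt formats of Tong et al.: single, repeated or varying instructions, each correct or incorrect.

### 4.2 When Instructions Are Incorrect

**Theorem 4.1 (All Prompt Formats).** Let $\mathcal X$ be finite. For every $N$ there is a finitely supported prior $\pi$ on triples $(\rho,\mu,f)$ such that every triple satisfies
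$$L_N\big(q_\pi,(\rho,\mu,f)\big)\le8H_N\,\mathbb E_{i\sim\rho}D(i,f)+1.$$
If $z_t$ and $z_t'$ present the same demonstrations and query under any two templates, then
$$\sum_{t=1}^N\mathbb E\,\mathrm{TV}\big(q_\pi(\cdot\mid z_t),q_\pi(\cdot\mid z_t')\big)^2\le16DH_N+2.$$

Tong et al. observe persistent sensitivity when incorrect instructions vary across demonstrations. Theorem 4.1 shows that this behavior is not forced by the format or by Bayesian inference.

For an arbitrary pretraining distribution, we can bound the total influence of the instructions that it generates.

**Corollary 4.2.** Let $\theta\sim\pi$ for any prior $\pi$. Let the instructions $i_1,\dots,i_N$ be conditionally independent of the demonstrations given $\theta$. Then
$$\sum_{t=1}^N\mathbb E\,\mathrm{KL}\big(p(y_t\mid i_{1:t},z_t)\,\|\,p(y_t\mid z_t)\big)\le8DH_N.$$

### 4.3 When Labels Are Incorrect

For binary tasks, the guarantee holds for all tasks at once. This allows the labels to be chosen adversarially.

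**Theorem 4.3 (Uniform Bound and Arbitrary Labels).** Let $G\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Let $x_1,\dots,x_N$ be exchangeable, and put $\Gamma=6d\ln\big(e(1+N/d)\big)$. The predictors and the set below do not depend on the law of the inputs.

(a) Let $\Lambda_g$ be the total log loss of the predictor of Theorem 2.2 on the labels $g(x_1),\dots,g(x_N)$, and let $\Lambda^*=\max_{g\in G}\Lambda_g$. Then $\mathbb E\Lambda^*\le\Gamma$. Moreover, $\Lambda^*\le\Gamma+2\ln(1/\delta)$ with probability at least $1-\delta$.

(b) There is a set of at most $\lceil e^\Gamma/\delta^2\rceil$ maps $h:\mathcal X^*\to\{0,1\}$ with the following property. With probability at least $1-\delta$, every $g\in G$ has an $h$ in the set with $h(x_{1:t})=g(x_t)$ for all $t\le N$.

(c) For $\alpha=(\alpha_0,\alpha_1)\in[0,1]^2$, let $p_{g,\alpha}(1\mid x)=\alpha_{g(x)}$. There is a predictor $\hat q$ such that
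$$\mathbb E\max_{y_1,\dots,y_N}\ \sup_{g,\alpha}\ \sum_{t=1}^N\ln\frac{p_{g,\alpha}(y_t\mid x_t)}{\hat q(y_t\mid z_t)}\le\Gamma+2\ln(N+1).$$

The set in (b) is a stochastic global sequential cover in the sense of Wu et al. (2023). Part (c) gives $O(d\log N)$ regret for the prediction problem studied by Bhatt and Kim (2021), for every VC class and with the input distribution unknown. The proofs for this section are in Appendix F.

## 5 Lower Bounds

For a deterministic family $G$, let $\Pi(N)$ be the largest number of patterns on $N$ inputs. Let $V_N(G)=\inf_q\sup_\theta L_N(q,\theta)$.

**Theorem 5.1 (Optimality).**

(a) Every deterministic family satisfies $V_N(G)\ge(1-1/e)\ln\Pi(N)$.

(b) For all $b\ge2$ and $N\ge1$, there is a finite deterministic family with $\ln b\le D\le3\ln b$ and $V_N(G)\ge DH_N/6$. For suitable $K$-step tasks over this family, every predictor of traces has worst-case loss at least $KDH_N/6$.

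For indicators of sets of size at most $d$ in a domain of size $N\ge d$, part (a) gives $V_N\ge(1-1/e)\,d\ln(N/d)$. This matches Theorem 4.3(a) up to a constant for $N\ge2d$.

**Corollary 5.2 (Trichotomy).** Every deterministic family falls into one of three cases.

| Task family | $V_N(G)$ |
|---|---|
| finite | $O(1)$ |
| infinite, with $D<\infty$ | $\Theta(\log N)$ |
| $D=\infty$ | $\Theta(N)$ |

The next result explains the form of our upper bounds. The loss must be summed over positions, and the pretraining inputs must be correlated with the task.

**Proposition 5.3.**

(a) There is a family of VC dimension one such that $\sup_\theta\ell_t(q,\theta)\ge(\ln t)/(4t)$ for every $q$ and $t$.

(b) For every $M\ge2$, there is a family of VC dimension one on a finite domain with the following property. If $\mu$ and $f$ are independent under $\pi$, and every input sequence has positive probability, then $\sup_\theta L_N(q_\pi,\theta)\ge\frac12\ln M$ for all $N\ge2$.

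The proofs are in Appendix G.

## 6 Conclusion

The optimal excess cross-entropy of ICL under an arbitrary test input distribution has order $D\log N$. Ideal pretraining can attain it. The cost adds over the steps of a chain of thought, and the bound persists under incorrect instructions.

Several limits remain. Each task or subtask must belong to the family, and the query must be exchangeable with the demonstrations. The prior in Theorem 2.3(b) is not explicit, depends on $N$, and may have large support. That theorem concerns the exact Bayes predictor, and a model with small average pretraining error could still fail on rare prompts. We report no experiments. It remains open when the same rate can be attained efficiently, and in particular by a trained Transformer.

## Appendix A: List of Common Notations

- $\theta=(\mu,f)$: an input distribution and a task.
- $z_t$: the prompt with $t-1$ demonstrations and query $x_t$.
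- $\ell_t$ and $L_N$: the ICL loss at position $t$ and its sum over $t\le N$.
- $G_\xi$: the patterns of $G$ on the list $\xi$.
- $D$: the complexity in Definition 2.1.
- $q_\pi$: the Bayes predictor of the prior $\pi$.
- $[t]=\{1,\dots,t\}$ and $x_{1:t}=(x_1,\dots,x_t)$.
- $q(y_{1:t}\,\|\,x_{1:t})=\prod_{j\le t}q(y_j\mid z_j)$: the probability that $q$ assigns to a label sequence.

Conversely, suppose distributions $Q(y_{1:t}\,\|\,x_{1:t})$ satisfy $\sum_{y_t}Q(y_{1:t}\,\|\,x_{1:t})=Q(y_{1:t-1}\,\|\,x_{1:t-1})$. Their successive ratios then define a predictor. Where a denominator vanishes, we predict uniformly.

## Appendix B: Related Work

**Bayesian accounts of ICL.** Xie et al. (2022) interpret ICL as inference over a latent task. Jeon et al. (2024) bound its average log loss by mutual information. Tong et al. (2026) pose the questions on shift, CoT and templates that we address. Cannella et al. (2026) study pretraining priors that work for all test distributions in Poisson empirical Bayes problems. Our passage from a predictor to a prior is a version of the complete class argument of Wald (1950).

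**Log loss with random inputs.** Clarke and Barron (1990) establish the logarithmic law for smooth parametric models. Haussler, Kearns and Schapire (1994) bound the information in $N$ labels by $O(d\log N)$ when the inputs are independent of the task. Bhatt and Kim (2021) obtain logarithmic regret for known input distributions and for special classes.

For general VC classes and unknown input distributions, Bilodeau et al. (2023) obtain $O(d\log^2N)$ in the well-specified case. Wu et al. (2023) obtain the same order for arbitrary labels. They remove one logarithm under the stronger assumption of finite Star-Littlestone dimension. Theorems 2.2 and 4.3 remove it for all VC classes. We do not treat every family of small metric entropy considered by Bilodeau et al.

**Sources of the technique.** In the binary case, our free sets are the cubes through the observed labeling. They are a local form of the strongly shattered sets of Bollobás and Radcliffe (1995). Predicting by a vote of shattered sets appears in Hanneke (2012) and Alon et al. (2021). The use of exchangeability follows Haussler, Littlestone and Warmuth (1994). Wu et al. combine a random-permutation tail bound with a union bound over patterns, as we do in Theorem 4.3. The new ingredients are the potential of Appendix C and the inequality that charges the full, unbounded log loss to it.

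**Selected demonstrations.** Choosing a few examples that determine all remaining labels leads to teaching and sample compression; see Benevides et al. (2026) and Cai et al. (2026). Our proofs do not use those results.

## Appendix C: Proof of Theorem 2.2

### C.1 Preliminaries

Fix a nonempty class $G\subseteq\mathcal Y^{\mathcal X}$ with $D=D(G)<\infty$. Let $s=((x_1,y_1),\dots,(x_t,y_t))$ be a labeled list, with repetitions allowed. Call $s$ *consistent* if $y_{1:t}\in G_{x_{1:t}}$.

For $E\subseteq[t]$, let $c_s(E)$ be the number of patterns in $G_{x_{1:t}}$ that differ from $y_{1:t}$ exactly on $E$. Define
$$\mathcal R(s)=\Big\{r\in\mathbb Z_{\ge0}^t:\ c_s(E)\ge\prod_{i\in E}r_i\ \text{ for all }E\subseteq[t]\Big\},$$
where the empty product is $1$.

The set $\mathcal R(s)$ is closed under decreasing coordinates. Taking $E=\{i\}$ gives $r_i\le|\mathcal Y|-1$, so it is finite. It is nonempty exactly when $s$ is consistent. For binary labels, its elements are the indicator vectors of the free sets.

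For consistent $s$, put
$$\Phi(s)=\ln|\mathcal R(s)|\ge0,\qquad w_i(s)=\frac1{|\mathcal R(s)|}\sum_{r\in\mathcal R(s)}\ln(1+r_i).$$
The empty list has $\Phi=0$. Permuting the entries of $s$ permutes the numbers $w_i(s)$ in the same way.

**Lemma C.1 (Total Charge).** Every consistent $s$ satisfies $\sum_iw_i(s)\le D$.

*Proof.* Let $r\in\mathcal R(s)$ have support $A$. Patterns that agree with $y_{1:t}$ outside $A$ are determined by their restrictions to $A$. Hence
$$2^{|A|}\le\prod_{i\in A}(1+r_i)=\sum_{E\subseteq A}\prod_{i\in E}r_i\le\sum_{E\subseteq A}c_s(E)\le|G_{x_A}|.$$
The list $x_A$ is therefore admissible in Definition 2.1. It follows that $\sum_i\ln(1+r_i)\le\ln|G_{x_A}|\le D$. Averaging over $r$ proves the lemma. ∎

Now fix a consistent $s$ of length $t$ and a query $x$. Let $s^y$ be $s$ followed by $(x,y)$. Define
$$\mathcal K_y=\{r\in\mathbb Z_{\ge0}^t:(r,0)\in\mathcal R(s^y)\},\qquad \mathcal Y(r)=\{y:r\in\mathcal K_y\}.$$
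Thus $r\in\mathcal K_y$ exactly when $c_{s^y}(E)\ge\prod_{i\in E}r_i$ for all $E\subseteq[t]$.

**Lemma C.2 (Extension).** We have $\mathcal K_y\subseteq\mathcal R(s)$. Moreover, if $r\in\mathcal K_y$, then $(r,|\mathcal Y(r)|-1)\in\mathcal R(s^y)$.

*Proof.* Let $E\subseteq[t]$. All patterns counted by $c_{s^y}(E)$ end in $y$, so deleting the last coordinate is injective on them. Thus $c_{s^y}(E)\le c_s(E)$, which gives the inclusion.

For the second claim, the constraints indexed by $E\subseteq[t]$ hold because $r\in\mathcal K_y$. For the remaining constraints, group the patterns by their last label:
$$c_{s^y}(E\cup\{t+1\})=\sum_{y'\ne y}c_{s^{y'}}(E)\ge\big(|\mathcal Y(r)|-1\big)\prod_{i\in E}r_i.$$
The inequality keeps only the terms with $y'\in\mathcal Y(r)\setminus\{y\}$. ∎

**The predictor.** Given $s$ and $x$, draw $r$ uniformly from $\mathcal R(s)$. Output a uniform element of $\mathcal Y(r)$, or of $\mathcal Y$ if $\mathcal Y(r)$ is empty. Let $q(\cdot\mid s,x)$ be the law of the output. If $s$ is inconsistent, let $q$ be uniform.

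**Lemma C.3 (One-Step Inequality).** If $s^y$ is consistent, then
$$-\ln q(y\mid s,x)\le\Phi(s)-\Phi(s^y)+4w_{t+1}(s^y).$$

*Proof.* Since $\mathcal R(s^y)$ is closed under decreasing coordinates, there are integers $m(r)\ge1$ such that
$$\mathcal R(s^y)=\{(r,j):r\in\mathcal K_y,\ 0\le j<m(r)\}.$$
Lemma C.2 gives $m(r)\ge|\mathcal Y(r)|$ and $\mathcal K_y\subseteq\mathcal R(s)$. Let $\mathbb E'$ denote the average over a uniform $(r,j)\in\mathcal R(s^y)$. Then
$$q(y\mid s,x)\ge\frac1{|\mathcal R(s)|}\sum_{r\in\mathcal K_y}\frac1{m(r)}=\frac{|\mathcal R(s^y)|}{|\mathcal R(s)|}\,\mathbb E'\big[m(r)^{-2}\big].$$
By Jensen's inequality,
$$-\ln q(y\mid s,x)\le\Phi(s)-\Phi(s^y)+2\,\mathbb E'\ln m(r).$$
Given $r$, the coordinate $j$ is uniform on $\{0,\dots,m(r)-1\}$. Also $(m!)^2=\prod_{k=1}^mk(m+1-k)\ge m^m$. Therefore
$$w_{t+1}(s^y)=\mathbb E'\,\frac{\ln(m(r)!)}{m(r)}\ge\frac12\,\mathbb E'\ln m(r).$$
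Combining the last two displays proves the lemma. ∎

### C.2 Deterministic Tasks

Fix $g\in G$, and let $s_t$ be the list of the first $t$ inputs labeled by $g$. Sum Lemma C.3 over positions. Since $\Phi(s_0)=0$ and $\Phi(s_N)\ge0$, every input sequence satisfies
$$\Lambda_g:=\sum_{t=1}^N-\ln q\big(g(x_t)\mid s_{t-1},x_t\big)\le4\sum_{t=1}^Nw_t(s_t).\tag{1}$$
If the inputs are exchangeable, so are the entries of $s_t$. Lemma C.1 then gives
$$\mathbb E\,w_t(s_t)=\frac1t\,\mathbb E\sum_{i=1}^tw_i(s_t)\le\frac Dt.$$
Hence $L_N=\mathbb E\Lambda_g\le4DH_N$. ∎

### C.3 Stochastic Tasks

Let $q$ be the predictor above for the class $\{g_f\}$, whose inputs are pairs $(x,u)$. Fix $f$ and $x_{1:N}$. We define two laws on sequences $(u_t,\tilde y_t,y_t)_{t\le N}$. Write $\tilde s_t=\big(((x_j,u_j),\tilde y_j)\big)_{j\le t}$ for the auxiliary sample.

- Under $P$, draw $u_t\sim\nu$ and set $\tilde y_t=g_f(x_t,u_t)$. Independently, draw $y_t\sim P_f(\cdot\mid x_t)$.
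- Under $Q$, draw $u_t\sim\nu$ and then $\tilde y_t\sim q(\cdot\mid\tilde s_{t-1},(x_t,u_t))$. Independently of this pair given the past, draw $y_t$ from
$$\bar q_t=\int q\big(\cdot\mid\tilde s_{t-1},(x_t,u)\big)\,\nu(du).$$

The law of $y_{1:t}$ under $Q$ depends only on $x_{1:t}$ and does not depend on $f$. These laws define a predictor $q'$, as in Appendix A. By the chain rule, $L_N(q',\theta)$ is the expectation over the inputs of $\mathrm{KL}(P_{y_{1:N}}\|Q_{y_{1:N}})$.

Data processing and the chain rule give
$$\mathrm{KL}(P_{y_{1:N}}\|Q_{y_{1:N}})\le\sum_{t=1}^N\mathbb E_P\Big[-\ln q\big(\tilde y_t\mid\tilde s_{t-1},(x_t,u_t)\big)+\mathrm{KL}\big(P_f(\cdot\mid x_t)\,\|\,\bar q_t\big)\Big].$$
We have $P_f(\cdot\mid x_t)=\int\delta_{g_f(x_t,u)}\,\nu(du)$. By joint convexity of KL,
$$\mathrm{KL}\big(P_f(\cdot\mid x_t)\,\|\,\bar q_t\big)\le\int-\ln q\big(g_f(x_t,u)\mid\tilde s_{t-1},(x_t,u)\big)\,\nu(du).$$
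So the second term in the bracket has expectation at most that of the first.

The pairs $(x_t,u_t)$ are exchangeable and are labeled by $g_f$. By Section C.2, the first terms have total expectation at most $4DH_N$. Therefore $L_N(q',\theta)\le8DH_N$. ∎

## Appendix D: Proof of Theorem 2.3

### D.1 Preliminaries

**Lemma D.1 (Domination by a Bayes Predictor).** Let the input space be finite, and let $\Theta$ be a nonempty set of test distributions. For every predictor $q$, every $N$ and every $\varepsilon>0$, there is a finitely supported prior $\pi$ on $\Theta$ such that
$$L_N(q_\pi,\theta)\le L_N(q,\theta)+\varepsilon\quad\text{for all }\theta\in\Theta.$$

*Proof.* Mixing $q$ with a small multiple of the uniform distribution increases its loss by at most $\varepsilon/3$. We may therefore assume that $q(y\mid z)\ge e^{-M}$ for some finite $M$.

Let $a_\theta(z,y)$ be the probability under $\theta$ that the demonstrations begin with the prompt $z$ followed by the label $y$. Here $z$ ranges over the prompts at positions $1,\dots,N$. Thus $a_\theta$ is a nonnegative vector of finite dimension and total mass $N$.

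Let $A$ be the convex hull of these vectors, and let $S$ be the union of their supports. Choose $a_0\in A$ with support $S$. We work in $\mathbb R^S$. For a positive vector $a$, define
$$q_a(y\mid z)=\frac{a(z,y)}{\sum_{y'}a(z,y')},\qquad \gamma_a(z,y)=\ln\frac{q(y\mid z)}{q_a(y\mid z)},\qquad F(a)=\langle\gamma_a,a\rangle.$$
Differentiation gives $\nabla F(a)=\gamma_a$. Nonnegativity of KL gives $F(a)\le0$. Moreover, every coordinate of $\gamma_a$ is at least $-M$, and
$$L_N(q_a,\theta)-L_N(q,\theta)=\langle\gamma_a,a_\theta\rangle.$$

Fix $\eta\in(0,1)$. Let $a^*=(1-\eta)b^*+\eta a_0$ maximize $F$ on the compact convex set $(1-\eta)\overline A+\eta a_0$, all of whose vectors are positive. First-order optimality gives, for every $\theta$,
$$\langle\gamma_{a^*},a_\theta\rangle\le\langle\gamma_{a^*},b^*\rangle=\frac{F(a^*)-\eta\langle\gamma_{a^*},a_0\rangle}{1-\eta}\le\frac{\eta MN}{1-\eta}.$$
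Choose $\eta$ so that the right side is at most $\varepsilon/3$.

Finally, choose $b\in A$ so close to $b^*$ that $a=(1-\eta)b+\eta a_0$ satisfies $\|\gamma_a-\gamma_{a^*}\|_\infty\le\varepsilon/(3N)$. Since $a\in A$, it equals $\sum_\theta\pi(\theta)a_\theta$ for a finitely supported prior $\pi$. Then $q_a=q_\pi$, and the three errors sum to at most $\varepsilon$. ∎

### D.2 Proof of the Theorem

The Bayes predictor minimizes the $\pi$-average loss at each position. Comparing it with the predictor of Theorem 2.2 proves (a). Applying Lemma D.1 to that predictor proves (b). ∎

## Appendix E: Proof of Theorem 3.1

For fixed $k$, the pairs $(v_t^{(k)},y_t^{(k)})$ from the true traces are i.i.d. over $t$. Their law is a test distribution $\theta_k=(\mu_k,f_k)$, where $\mu_k$ depends on the earlier subtasks.

The chain rule writes $\mathrm{KL}(P_t\|Q_t)$ as a sum of $K$ conditional divergences. Each is averaged over the earlier steps under the true law $P_t$. After taking the expectation over the prompt, the $k$-th term is exactly $\ell_t(q,\theta_k)$. Hence
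$$\sum_{t=1}^N\mathbb E\,\mathrm{KL}(P_t\|Q_t)=\sum_{k=1}^KL_N(q,\theta_k)\le KB.$$
The final answer is a function of the trace, so its bound follows by data processing. ∎

## Appendix F: Proofs for Section 4

### F.1 Proof of Theorem 4.1

Let $q_{\mathcal F}$ and $q_{\mathcal F_i}$ be the predictors of Theorem 2.2 for these families. They ignore the instructions. Define
$$Q\big(y_{1:t}\,\|\,(i_j,x_j)_{j\le t}\big)=\tfrac12q_{\mathcal F}(y_{1:t}\,\|\,x_{1:t})+\tfrac12q_{\mathcal F_{i_1}}(y_{1:t}\,\|\,x_{1:t}).$$
This is a predictor because $i_1$ is seen before the first label.

Conditioning on $i_1$ does not change the law of the demonstrations. If $f\in\mathcal F_{i_1}$, bound $Q$ below by its second term. Otherwise use its first term. The conditional loss is at most $\ln2+8H_ND(i_1,f)$. Average over $i_1$ and apply Lemma D.1 on the input space $\mathcal I\times\mathcal X$, with $\varepsilon=1-\ln2$. This proves the first claim.

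For distributions $p,q_1,q_2$, the triangle inequality and Pinsker's inequality give
$$\mathrm{TV}(q_1,q_2)^2\le\mathrm{KL}(p\|q_1)+\mathrm{KL}(p\|q_2).$$
Take $p=P_f(\cdot\mid x_t)$, sum over $t$, and use $D(i,f)\le D$. This proves the second claim. ∎

### F.2 Proof of Corollary 4.2

The $t$-th summand is the conditional mutual information $I(y_t;i_{1:t}\mid z_t)$. Given $(\theta,z_t)$, the label $y_t$ is independent of $i_{1:t}$. The summand is therefore at most
$$I(y_t;\theta\mid z_t)=\mathbb E_{\theta\sim\pi}\,\ell_t(q_\pi,\theta).$$
Now apply Theorem 2.3(a). ∎

### F.3 Proof of Theorem 4.3

**Part (a).** For binary labels, $\mathcal R(s)\subseteq\{0,1\}^t$. Since this set is closed under decreasing coordinates, at most half of its elements have $r_i=1$. Together with Lemma C.1, this shows that
$$\beta_i(s):=\frac{2w_i(s)}{\ln2}\in[0,1],\qquad\sum_i\beta_i(s)\le2d.$$
By (1) and the inequality $2^\beta\le1+\beta$ on $[0,1]$,
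$$e^{\Lambda_g/2}\le\prod_{t=1}^N\big(1+\beta_t(s_t)\big).$$

An independent uniform permutation does not change the law of an exchangeable sequence. It therefore suffices to fix a list $\xi$ and take $x_t=\xi_{\tau(t)}$ for a uniform permutation $\tau$.

Fix a pattern of $G$ on $\xi$. The number $\beta_t(s_t)$ depends only on $\tau(t)$ and the set $\{\tau(1),\dots,\tau(t)\}$. Condition on $\tau(t+1),\dots,\tau(N)$. This determines that set and all later factors of the product, while $\tau(t)$ remains uniform on the set. The conditional mean of $\beta_t(s_t)$ is thus at most $2d/t$.

Integrating the factors in the order $t=1,\dots,N$ gives
$$\mathbb E\,e^{\Lambda_g/2}\le\prod_{t=1}^N\Big(1+\frac{2d}t\Big)=\binom{N+2d}{2d}.$$
By the Sauer–Shelah lemma, $|G_\xi|\le\sum_{j\le d}\binom Nj\le\binom{N+d}d$. Summing over patterns and using $\binom nk\le(en/k)^k$, we obtain
$$\mathbb E\,e^{\Lambda^*/2}\le\binom{N+d}d\binom{N+2d}{2d}\le\big(e(1+N/d)\big)^{3d}=e^{\Gamma/2}.$$
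Jensen's inequality gives the expectation bound. Markov's inequality gives the tail bound.

**Part (b).** We use arithmetic coding. Given the inputs, split $[0,1)$ recursively into half-open intervals in the proportions prescribed by $q$. The interval of a label sequence $y_{1:t}$ depends only on that sequence and on $x_{1:t}$. Its length is $q(y_{1:t}\,\|\,x_{1:t})$.

Let $M=\lceil e^\Gamma/\delta^2\rceil$. For $0\le j<M$, let $h_j(x_{1:t})$ be the last label of the length-$t$ sequence whose interval contains $j/M$.

On the event in (a), the interval of $(g(x_1),\dots,g(x_N))$ has length at least $1/M$ for every $g$. It therefore contains some $j/M$. The intervals are nested, so $h_j$ agrees with $g$ at every position.

**Part (c).** Define a predictor by
$$\hat q(y_{1:t}\,\|\,x_{1:t})=\sum_{v\in\{0,1\}^t}q(v\,\|\,x_{1:t})\int_{[0,1]^2}\prod_{j\le t}\alpha_{v_j}^{y_j}(1-\alpha_{v_j})^{1-y_j}\,d\alpha.$$
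Summing over $y_t$ and then over $v_t$ verifies the condition in Appendix A. For $0\le k\le n$,
$$\int_0^1a^k(1-a)^{n-k}\,da=\frac1{(n+1)\binom nk}\ge\frac{\max_{a\in[0,1]}a^k(1-a)^{n-k}}{n+1}.$$
Keep only the term $v=(g(x_1),\dots,g(x_N))$, and apply this inequality to each coordinate of $\alpha$. For all $g$, $\alpha$ and $y_{1:N}$,
$$\hat q(y_{1:N}\,\|\,x_{1:N})\ge\frac{e^{-\Lambda^*}}{(N+1)^2}\prod_{t=1}^Np_{g,\alpha}(y_t\mid x_t).$$
Taking logarithms and using (a) finishes the proof. ∎

## Appendix G: Proofs for Section 5

### G.1 Proof of Theorem 5.1

**Part (a).** Choose a list $\xi$ of length $N$ with $|G_\xi|=\Pi(N)$. Let $T$ be uniform on $G_\xi$, and use a task with pattern $T$. Independently, draw uniform indices $J_1,\dots,J_N\in[N]$ and set $x_t=\xi_{J_t}$.

Fix the indices and let $S=\{J_1,\dots,J_N\}$. Any predictor defines a distribution on label sequences, so its average loss is at least the Shannon entropy $\mathrm H(T_S)$. The chain rule gives
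$$\mathrm H(T_S)\ge\sum_{i\in S}\mathrm H(T_i\mid T_1,\dots,T_{i-1}).$$
Each $i$ lies in $S$ with probability at least $1-1/e$. The average loss is therefore at least $(1-1/e)\mathrm H(T)=(1-1/e)\ln\Pi(N)$.

**Part (b).** Let the inputs be the strings over $[b]$ of length less than $2N$. For $\sigma\in[b]^{2N}$, define
$$g_\sigma(x)=\begin{cases}\sigma_{|x|+1}&\text{if }x\text{ is a prefix of }\sigma,\\0&\text{otherwise.}\end{cases}$$

The empty string has $b$ possible labels, so $D\ge\ln b$. A nonzero pattern is determined by the longest input with a nonzero label, together with that label. Hence there are at most $1+mb$ patterns on $m$ inputs. If $m\ge b+2$, then $1+mb\le(m-1)^2<2^m$. Only lists with $m\le b+1$ are admissible, and so
$$D\le\ln\big(1+b(b+1)\big)\le3\ln b.$$

Draw $\sigma$ uniformly, and let $\mu$ be uniform on its $2N$ proper prefixes. The input lengths are then i.i.d., uniform, and independent of $\sigma$.

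If $x_t$ is longer than every earlier input, its label is uniform on $[b]$ given $z_t$. Every predictor then has conditional expected loss at least $\ln b$. This event has probability
$$\frac1{2N}\sum_{j=0}^{2N-1}\Big(\frac j{2N}\Big)^{t-1}\ge\frac1t-\frac1{2N}.$$
The total average loss is at least $(H_N-\frac12)\ln b\ge DH_N/6$.

For the CoT claim, take $K$ independent copies of this construction. Let the input be the $K$-tuple of their inputs, and let $\phi_k$ select coordinate $k$. The other coordinates carry no information about the $k$-th copy. The same lower bound therefore applies at each step, and the bounds add. ∎

### G.2 Proof of Corollary 5.2

If $G$ is finite, the uniform mixture over $G$ has loss at most $\ln|G|$.

If $G$ is infinite, then on any finite list some two distinct tasks have the same pattern. Appending an input that separates them increases the number of patterns. Hence $\Pi(N)\ge N+1$. When $D<\infty$, Theorems 2.2 and 5.1(a) now give $V_N=\Theta(\log N)$.

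If $D=\infty$, then $\Pi(m)\ge2^m$ for arbitrarily large $m$, because $\mathcal Y$ is finite. Since $\Pi(m)\le\Pi(N)^{\lceil m/N\rceil}$, we get $\Pi(N)\ge2^N$ for every $N$. Theorem 5.1(a) gives a linear lower bound. Uniform prediction gives the upper bound $N\ln|\mathcal Y|$. ∎

### G.3 Proof of Proposition 5.3

**Part (a).** Take the indicators of single points of $\mathbb N$. Let $\mu$ be uniform on $[2t]$, and choose the positive point uniformly from $[2t]$. With probability
$$\frac1{2t}\Big(1-\frac1{2t}\Big)^{t-1}\ge\frac1{4t},$$
the positive point first appears at position $t$. On this event, the posterior before seeing $y_t$ is uniform on more than $t$ points, so the Bayes predictor loses at least $\ln t$. Its average loss is thus at least $(\ln t)/(4t)$, and no predictor has a smaller average loss.

**Part (b).** Take the thresholds $g_j(x)=\mathbf 1[x\ge j]$ for $j\in[M]$, on the domain $\{0,\dots,M\}$. Since $\mu$ and $f$ are independent, the probability that $q_\pi$ assigns to a label sequence is the prior mass of the tasks consistent with it.

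Choose $j$ so that $g_j$ has prior mass at most $1/M$. Test on $g_j$ with $\mu$ uniform on $\{j-1,j\}$. With probability at least $1/2$, both inputs occur. Only $g_j$ is then consistent, and the total loss is at least $\ln M$. ∎
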